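# Minimax Rates for Meta-Learning from a Pool of Classes: A Conditional-Information Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot tasks are assembled from a finite pool of classes, so they are not independent. We determine how many independent tasks such a pool is worth. Suppose that each of $C$ training classes has $m$ validation examples besides its support set, and each test class has $m-1$. For any family of base learners whose losses have VC dimension $d$, we give a meta learner with excess risk $O(\sqrt{d/(Cm)})$ on $k$-way tasks, at any fixed confidence level over the training set. The bound does not depend on $k$, whereas episodic training can incur $\sqrt{k/C}$ however large $m$ is. The meta learner penalizes the information that its output carries about one class of a task given the others. Our bound extends to Rademacher complexity and to shifted environments. A matching lower bound gives the minimax rate in $C$, $k$, $m$, $d$ and the confidence level, up to universal constants.

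## 1 Introduction

Meta-learning uses earlier tasks to choose how a new task will be learned. Its theory usually assumes that tasks are drawn independently from an environment [2]. Few-shot methods such as MAML [3] are trained differently: a benchmark contains $C$ classes, and a task is any $k$ of them.

Chen, Shui and Marchand [1] proposed a bound of order $\sqrt{I/(nm)}$ for support-query training. Here $I$ is a conditional mutual information, $n$ counts tasks and $m$ counts validation examples. On Omniglot they set $n=\binom{1200}{5}\approx2\times10^{13}$. However, these tasks share classes, and examples of one class are dependent through that class. For ordinary episodic training, the effective sample size can be as small as $C/k$ (Proposition 5.1), which is $240$ on Omniglot.

We show that a different meta learner avoids both losses. Our contributions are the following.

**Every validation example counts as a task.** We attain the effective sample size $Cm$ for every $k$ (Theorem 5.2). The base learner may be any algorithm that processes the $k$ support sets jointly. We assume no convexity, stability or task diversity. The guarantee holds with high probability over the training set, which matters because one training set serves all future tasks.

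**The complete minimax rate.** For VC families, we prove matching upper and lower bounds in all five parameters, with no logarithmic gap (Theorem 5.3). To our knowledge this is new even for independent tasks.

**Conditional information as the mechanism.** We give each task in the pool its own distribution over meta parameters, and tie these together by a conditional Hellinger information. The minimizer satisfies an oracle inequality under *every reweighting of the tasks* (Lemma A.1). This turns a symmetry argument, which controls only averages, into a high-probability bound.

## 2 Related Work

**Independent tasks.** Classical and PAC-Bayes bounds contain an environment-level term of order $n^{-1/2}$ that does not decrease with $m$ [2, 4, 5, 6]. See [7] for information-theoretic versions. Riou et al. [8] reduce this term to order $1/n$, in expectation, for Gibbs base learners. The rate $(nm)^{-1/2}$ for shared parameters is known under task diversity [9].

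Aliakbarpour et al. [10] reduce improper meta-learning to multitask learning by merging the new task with the old ones. We borrow this merging step. Proposition 5.1 shows that merging followed by empirical risk minimization (ERM) does not achieve our rate.

**Tasks built from a pool.** Galanti, György and Hutter [11] draw classes independently, as we do. Their bound concerns nearest-center classifiers and has a term of order $k/\sqrt C$. Hieu and Ledent [12] analyze contrastive ERM with reused samples through U-statistics. These works fix a representation before the test task arrives. Adjusting to the test candidates using stored training examples is a known heuristic in retrieval [13].

**From expectation to high probability.** Leave-one-out guarantees need not hold with high probability, and martingale arguments can repair this for a single task [14]. Applied across tasks, such arguments leave deviations governed by the number of independent tasks. Our penalty is a Hellinger analogue of erasure information [15]. For $k=1$, our objective resembles that of [5] with the KL divergence replaced. The perturbation in Lemma A.1 is a soft version of the expansion moves of [16].

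## 3 Preliminaries

**Basic Notations.** The letter $c$ denotes universal positive constants that may change between occurrences. We write $x_+=\max(x,0)$ and $\rho(f)=\sum_u\rho(u)f(u)$. The variables $\varepsilon$ are independent uniform signs. For nonnegative measures, let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For probability measures, $\mathrm{TV}^2\le H^2\le D_{\rm KL}$.

**Definition 3.1.** The conditional Hellinger information between $U$ and $J$ given $B$ is
$$I_H(U;J|B)=\min_{(p_B)}\ \mathbb E\,H^2(P_{U|B,J},\,p_B),$$
where $p_B$ is a distribution depending only on $B$. With $D_{\rm KL}$ in place of $H^2$, this is the variational form of $I(U;J|B)$.

**Standard tools.** We use symmetrization, the contraction principle, and the following facts [17].

- **(F1)** If $F$ is a function of independent variables with bounded differences $c_t$, and $v=\sum_tc_t^2$, then $\log\mathbb Ee^{s(F-\mathbb EF)}\le s^2v/8$ for all $s$. In particular, $\operatorname{Var}F\le v/4$.
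- **(F2)** A binary class of VC dimension at most $d$ has Rademacher average at most $c\sqrt{d/N}$ on any $N$ points.

## 4 Problem Setup

A *class* is a pair $(A,\nu)$, where $A$ is its support and $\nu$ is the distribution of its further examples. The support may consist of a few draws from $\nu$, or be any other description of the class. A *task* consists of $k\ge1$ independent classes from an environment $\tau$. For $k=1$, a class is a whole task, and we recover the model of [1, 2].

### Meta Learner & Base Learner

A base learner receives a meta parameter $u\in\mathcal U$ and the $k$ supports in uniformly random order. It outputs a predictor. Let $\ell(u,\mathbf a,A,x)\in[0,1]$ be its loss, averaged over the order, on an example $x$ of the class with support $A$, when the other supports are $\mathbf a$. The true meta risk is
$$R_\tau(u)=\mathbb E\,\ell(u,(A_2,\dots,A_k),A_1,X),\qquad X\sim\nu_1.$$

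The training set $S$ contains $C\ge3$ independent classes from an environment $\tau'$. Each reveals its support and $m\ge1$ independent validation examples. Unless stated otherwise, $\tau'=\tau$. Each test class reveals its support and $m-1$ validation examples. Thus $m=1$ is the usual few-shot protocol, in which test classes reveal only their supports.

A meta learner $\mathcal A$ maps $S$ and the test-task data to a predictor. Let $R_\tau(\mathcal A|S)$ be its expected loss on a fresh example of a uniformly chosen test class. The expectation is over everything except $S$. We study
$$\mathrm{exc}(S)=R_\tau(\mathcal A|S)-\inf_{u\in\mathcal U}R_\tau(u).$$

### Complexity of the Family

We use the multitask Rademacher complexity, with the other $k-1$ supports held fixed:
$$\mathfrak R_{n,m}=\sup_{\mathbf a,(A_i),(x_{it})}\mathbb E\sup_{u\in\mathcal U}\frac1{nm}\sum_{i=1}^n\sum_{t=1}^m\varepsilon_{it}\,\ell(u,\mathbf a,A_i,x_{it}).$$
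By Jensen's inequality, $nm\,\mathfrak R_{n,m}$ is nondecreasing in both arguments.

We say that $\mathcal U$ has *dimension at most $d$* if its losses, before averaging over the order, form a binary class of VC dimension at most $d$. An example is MAML with the 0–1 loss and a $d$-bit initialization, for any number of deterministic inner steps. By convexity, (F2) also applies to the averaged losses, so $\mathfrak R_{n,m}\le c\min\{1,\sqrt{d/(nm)}\}$.

For measurability, $\mathcal U$ is countable in Section 5, and all selections follow fixed measurable rules.

## 5 Information-Theoretic Excess Risk Bounds

Throughout, $\delta\le1/2$ and $L=\log(1/\delta)$.

### 5.1 The Limit of Episodic Training

*Episodic ERM* minimizes the average validation loss over all $k$-subsets of the training classes. *Merged ERM* does the same after adding the test classes. An elementary example shows that both fall short.

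**Proposition 5.1.** *Let $k\ge2$ and let $C/k$ be sufficiently large. There is a $k$-way classification problem with $|\mathcal U|=2$ on which, for every $m$, both procedures have $\mathrm{exc}(S)\ge\frac16\sqrt{k/C}$ with probability at least $0.02$.*

The proof is in Appendix B.1.

### 5.2 Bound for Information-Regularized Training

Our meta learner has parameters $\lambda>0$ and $\kappa\in(0,1]$. Let $n=\lfloor C/3\rfloor$. Given a test task, it proceeds as follows.

1. Shuffle the training classes. Call the first $n$ *probes*, and mark their data with primes. Place the next $n$, together with the $k$ test classes, in uniformly random order on the positions $[n+k]$. Let $T^*$ be the set of positions of the test classes.

2. For every $(k-1)$-set $B\subset[n+k]$ and every $i\notin B$, compute
$$\hat R_{B,i}(u)=\begin{cases}\dfrac1{m-1}\displaystyle\sum_{t=1}^{m-1}\ell(u,A_B,A_i,X_{it}),&m\ge2,\\[3mm] \dfrac1n\displaystyle\sum_{j=1}^n\ell(u,A_B,A'_j,X'_{j1}),&m=1.\end{cases}$$

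3. Choose a finite $\mathcal U_0\subseteq\mathcal U$ that is a $\sqrt{\kappa/m}$-net of the vectors $(\hat R_{B,i}(u))_{B,i}$ in the maximum norm.

4. Assign a distribution $\rho_T$ on $\mathcal U_0$ to each $k$-set $T$, and a distribution $p_B$ on $\mathcal U_0$ to each $(k-1)$-set $B$, so as to minimize
$$\operatorname*{avg}_{B,i}\Big[\rho_T(\hat R_{B,i})+\lambda H^2(\rho_T,p_B)\Big],\qquad T=B\cup\{i\}.\tag{1}$$

5. Draw $U\sim\rho_{T^*}$ and run the base learner with $U$ on the test supports.

Steps 2–4 do not use $T^*$. The convex program (1) minimizes the validation loss plus $\lambda I_H(U;J|B)$, where $J$ is one class of a random task in the pool and $B$ is the set of its other classes.

**Theorem 5.2.** *Suppose that $L/C+H^2(\tau,\tau')\le\kappa\le1$, and set $\lambda=8\mathfrak R_{1,m}+2/\sqrt{m\kappa}$. For every $k$ and $m$, with probability at least $1-\delta$ over $S$,*
$$\mathrm{exc}(S)\le c\left(\mathfrak R_{C,m}+\sqrt{\frac\kappa m}+\kappa\,\mathfrak R_{1,m}\right).$$

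The proof is in Appendix B.2. Conditioning on a bad event for $S$ makes some positions $T^*$ more likely than others. Because a third of the training classes is unused, exchanging one class changes these likelihoods by only $O(\kappa)$ in squared Hellinger distance. Lemma A.1 applies to exactly such weights, and the penalty in (1) cancels the cost of letting $U$ depend on the task.

**Discussions.**

1. Without shift and with $\kappa=L/C$, a family of dimension at most $d$ has
$$\mathrm{exc}(S)\le c\sqrt{\frac{d+L}{Cm}}+c\,\frac LC\min\Big\{1,\sqrt{\frac dm}\Big\}.$$
The first term is the agnostic rate for $Cm$ independent tasks. It dominates when $L\le\sqrt C$ or $mL\le C$.

2. The number of ways may exceed $C$, in which case the training classes cannot form even one task.

3. A shift is charged at the level of one class, although the squared Hellinger distance between the task distributions can be about $k$ times larger.

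4. A class may be any independent component of a task. Let $A$ be an input, $x$ its label, and $m=1$. The theorem then selects among predictors that process a batch of $k$ inputs jointly, with no dependence on $k$ beyond the complexity of the family.

**Relation with previous work.** Chen et al. [1] argued that the bound should vanish as $m\to\infty$ with the number of tasks fixed. Theorem 5.2 obtains this behavior, and their $(nm)^{-1/2}$ scaling, for the excess risk, with $n$ the number of classes. As in [1], the test task supplies data beyond its support when $m\ge2$. Unlike in [1], the meta parameter is chosen after the test task is seen.

### 5.3 The Minimax Rate

With the convention $d/0=\infty$, define
$$r=\min\left\{1,\sqrt{\frac{d+L}{Cm}},\sqrt{\frac d{k(m-1)}}\right\}+\frac LC\min\left\{1,\sqrt{\frac d{(1+kL/C)(m-1)}}\right\}.$$

**Theorem 5.3.** *Let $k,m,d\ge1$ and $5\le L\le C$.*

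*(a) For every family of dimension at most $d$, some meta learner has $\mathrm{exc}(S)\le cr$ with probability at least $1-\delta$ in every environment.*

*(b) There is a family of size $2^d$ such that every meta learner, with arbitrary output, has $\mathrm{exc}(S)\ge r/c$ with probability greater than $\delta$ in some environment. For $k\ge2$, the problem is $k$-way classification with the 0–1 loss.*

The proof is in Appendix B.3.

**Discussions.** For constant $\delta$,
$$r\asymp\min\left\{1,\sqrt{\frac d{Cm+k(m-1)}}\right\},$$
and the denominator is the total number of validation examples. The second term of $r$ is the cost of rare classes that the training set misses. The lower bound uses supports that name their class, which Section 4 permits.

## 6 Bounds for Iterative Algorithms

Program (1) has $\binom{n+k}k$ task distributions. If a bound in expectation suffices, one pass of an online learner also achieves the effective sample size $Cm$.

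Put the test classes in $k$ slots. Give each slot an independent counter, uniform on $\{0,\dots,m-1\}$. Generate episodes $e_1,e_2,\dots$ by repeating these steps:

1. Choose a slot uniformly at random.
2. If its counter is $0$, replace its class by an unused training class and set the counter to $m$.
3. Record the current supports, with an unused validation example of this slot as the query. Decrease the counter by one.

Let $K=\lfloor Cm/2\rfloor$ and draw $t$ uniformly from $\{0,\dots,K\}$. Run the online learner on $e_t,e_{t-1},\dots,e_1$, *in this reversed order*, and use its next iterate on the test task. If the training classes run out, use any $u$.

**Theorem 6.1.** *Suppose the online learner has expected regret at most $\mathrm{Reg}$ against $\mathcal U$ on every sequence of $K+1$ episodes. Then*
$$\mathbb E\,\mathrm{exc}(S)\le\frac{\mathrm{Reg}}{K+1}+e^{-C/6}.$$

The proof, in Appendix B.4, adapts online-to-batch conversion [18]. If the loss is convex and $G$-Lipschitz on a closed convex set of diameter $D$, online gradient descent [19] makes the first term at most $GD\sqrt{2/(Cm)}$.

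## 7 Conclusion

A pool of $C$ classes with $m$ validation examples each is worth $Cm$ independent tasks, for any number of ways, when the meta parameter may adapt to the test task. Limiting that adaptation by a conditional information makes the guarantee hold with high probability.

Our learners retain the training data at test time, and we do not know an efficient version of Theorem 5.2 for large $k$. Base learners that also read the other queries of a $k$-way task, as with transductive batch normalization, are outside our model.

## References

[1] Q. Chen, C. Shui, M. Marchand. Generalization bounds for meta-learning: An information-theoretic analysis. NeurIPS, 2021.

[2] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[3] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[4] A. Pentina, C. Lampert. A PAC-Bayesian bound for lifelong learning. ICML, 2014.

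[5] R. Amit, R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. ICML, 2018.

[6] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.

[7] F. Hellström, G. Durisi. Evaluated CMI bounds for meta learning: Tightness and expressiveness. NeurIPS, 2022.

[8] C. Riou, P. Alquier, B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level: An analysis of fast rates in meta-learning with PAC-Bayes. arXiv, 2023.

[9] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: The importance of task diversity. NeurIPS, 2020.

[10] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.

[11] T. Galanti, A. György, M. Hutter. Generalization bounds for few-shot transfer learning with pretrained classifiers. arXiv:2212.12532.

[12] N. M. Hieu, A. Ledent. Generalization analysis for supervised contrastive representation learning under non-IID settings. ICML, 2025. See also arXiv:2605.07596.

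[13] S.-V. Bogolin, I. Croitoru, H. Jin, Y. Liu, S. Albanie. Cross modal retrieval with querybank normalisation. CVPR, 2022.

[14] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. COLT, 2023. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[15] M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. ITW, 2016.

[16] Y. Boykov, O. Veksler, R. Zabih. Fast approximate energy minimization via graph cuts. IEEE TPAMI, 2001.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. IEEE Trans. Inf. Theory, 2004.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

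## A Technical Lemmas

In every average over $(B,i)$, we write $T=B\cup\{i\}$.

**Lemma A.1 (Weighted Oracle Inequality).** *Let $(\rho,p)$ minimize (1). For all nonnegative numbers $(w_T)$, $(w_B)$ and all $u_0\in\mathcal U_0$,*
$$\operatorname*{avg}_{B,i}\Big[w_T\rho_T(\hat R_{B,i})+\lambda H^2(w_T\rho_T,w_Bp_B)\Big]\le\operatorname*{avg}_{B,i}\Big[w_T\hat R_{B,i}(u_0)+2\lambda(\sqrt{w_T}-\sqrt{w_B})^2\Big].$$

*Proof.* Let $\beta=\beta_{B,i}=\sum_u\sqrt{\rho_T(u)p_B(u)}\le1$, so that $H^2(\rho_T,p_B)=2-2\beta$. Let $\mathbf 1_{u_0}$ be the point mass at $u_0$. For small $s>0$, replace every $\rho_T$ and $p_B$ by
$$(1-sw_T)\rho_T+sw_T\mathbf 1_{u_0},\qquad(1-sw_B)p_B+sw_B\mathbf 1_{u_0}.$$
Since $\sqrt{(a+a')(b+b')}\ge\sqrt{ab}+\sqrt{a'b'}$, the new value of $\beta$ is at least
$$\sqrt{(1-sw_T)(1-sw_B)}\,\beta+s\sqrt{w_Tw_B}.$$
The objective cannot decrease. Dividing its change by $s$ and letting $s\to0$ gives
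$$\operatorname{avg}\,w_T\rho_T(\hat R_{B,i})\le\operatorname{avg}\Big[w_T\hat R_{B,i}(u_0)+\lambda\big((w_T+w_B)\beta-2\sqrt{w_Tw_B}\big)\Big].$$
To both sides, add the average of
$$\lambda H^2(w_T\rho_T,w_Bp_B)=\lambda\big(w_T+w_B-2\beta\sqrt{w_Tw_B}\big).$$
The coefficient of $\lambda$ on the right becomes $(1+\beta)(\sqrt{w_T}-\sqrt{w_B})^2$. ∎

Define
$$\phi(x)=\frac{\lambda\bar x}{\lambda-\bar x},\qquad\bar x=\min(x,\lambda/2).$$

**Lemma A.2 (Hellinger Decoupling).** *The function $\phi$ is nondecreasing and $4$-Lipschitz, and $\phi(x)\le x+2x^2/\lambda$. For $a,b\ge0$ and real $x$,*
$$ax\le\lambda(\sqrt a-\sqrt b)^2+b\,\phi(x)+a(x-\lambda/2)_+.$$

*Proof.* Below $\lambda/2$, the derivative is $\lambda^2/(\lambda-x)^2\in[0,4]$. Also $\phi(x)=\bar x+\bar x^2/(\lambda-\bar x)\le x+2x^2/\lambda$. Finally, $x=\bar x+(x-\lambda/2)_+$ and
$$\lambda(\sqrt a-\sqrt b)^2+b\phi(x)-a\bar x=\Big(\sqrt{(\lambda-\bar x)a}-\lambda\sqrt{b/(\lambda-\bar x)}\Big)^2\ge0.\qquad∎$$

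**Lemma A.3.** *Let $\Delta_1,\dots,\Delta_N$ be independent, bounded, centered processes on $\mathcal U$ with $\mathbb E\Delta_i(u)^2\le v$. Then*
$$\mathbb E\sup_u\frac1N\sum_i\phi(\Delta_i(u))\le\frac{2v}\lambda+8\,\mathbb E\sup_u\frac1N\sum_i\varepsilon_i\Delta_i(u).$$

*Proof.* Lemma A.2 gives $\mathbb E\phi(\Delta_i(u))\le2v/\lambda$. After centering, symmetrization costs a factor $2$ and contraction a factor $4$. ∎

**Lemma A.4 (Change of Measure).** *Let $dQ/dP\le e^L$. Suppose that under $P$, conditionally on some $W$, the variable $F$ satisfies the hypothesis of (F1) with constant $v$ and has mean at most $a$. Then $\mathbb E_QF\le a+\sqrt{vL/2}$.*

*Proof.* For $s>0$, Jensen's inequality gives
$$s(\mathbb E_QF-a)\le\log\mathbb E_Qe^{s(F-a)}\le L+s^2v/8.$$
Optimize over $s$. ∎

**Lemma A.5 (One More Class).** *Let $Q$ be an exchangeable law on $C$ coordinates with $dQ/dP^{\otimes C}\le e^L$. Let $Q_j$ be its marginal on $j$ coordinates. For $j<C$,*
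$$H^2(Q_{j+1},Q_j\otimes P)\le L/(C-j).$$

*Proof.* Put $a_j=D_{\rm KL}(Q_{j+1}\|Q_j\otimes P)$. The chain rule gives $\sum_{j=0}^{C-1}a_j\le L$. Dropping the first coordinate shows $a_{j-1}\le a_j$, by data processing and exchangeability. Hence $(C-j)a_j\le L$. ∎

## B Proof

### B.1 Proof of Proposition 5.1

Let $\gamma=\sqrt{k/C}$. Each class has an identifier, uniform on $[0,1]$, and a type in $\{+,-,0\}$. Type $\pm$ has probability $q_\pm=(1\pm\gamma)/(2k)$. Every example of a class, including its support, equals its identifier and type. Validation losses can therefore be evaluated for every $m$.

The learner $u_\pm$ matches identifiers, unless the task contains a class of type $\pm$, in which case it answers $1$. Then
$$R_\tau(u_\pm)=(1-1/k)\big(1-(1-q_\pm)^k\big),\qquad R_\tau(u_+)-R_\tau(u_-)\ge\frac\gamma{2e}.$$

Let $N_\pm$ be the training counts, and let $C/k\to\infty$. With probability tending to one, both are below $C/2$. Each procedure then selects the type that is rarer in its pool.

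The difference $N_+-N_-$ has mean $1/\gamma$ and variance $(1+o(1))/\gamma^2$. By the central limit theorem, it is at most $-1/\gamma$ with probability tending to $\Phi(-2)>0.02$. On this event episodic ERM selects $u_+$. So does merged ERM, unless at least $\lceil1/\gamma\rceil$ test classes have type $+$. That has probability at most $1/\lceil1/\gamma\rceil!=o(\gamma)$. Since $1/(2e)>1/6$, the claim follows. ∎

### B.2 Proof of Theorem 5.2

We keep $\lambda$ general until the last step, requiring only $\lambda\ge2$ when $m=1$. Define
$$R_{B,i}(u)=\int\ell(u,A_B,A_i,x)\,\nu_i(dx),\qquad\Delta_{B,i}=R_{B,i}-\hat R_{B,i},$$
$$\Gamma_B=\sup_u\frac1{n+1}\sum_{i\notin B}\phi(\Delta_{B,i}(u)),\qquad\Lambda_T=\sup_u\frac1k\sum_{i\in T}\big(\Delta_{T\setminus i,i}(u)-\lambda/2\big)_+.$$
For $m=1$, we have $\Lambda_T=0$. For $m\ge2$, it depends only on the classes in $T$. Let $\mathrm{rem}_\lambda$ be its mean when those classes are drawn independently from $\tau$.

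Fix $u^*\in\mathcal U$ and an event $\mathcal E$, determined by $S$, of probability at least $\delta$. We shall prove
$$\mathbb E[R_\tau(\mathcal A|S)\mid\mathcal E]\le R_\tau(u^*)+c\Big(\mathfrak R_{C,m}+\sqrt{\frac\kappa m}+\lambda\kappa+\frac1{m\lambda}\Big)+\mathrm{rem}_\lambda.\tag{2}$$
After taking the infimum over $u^*$, the right side also bounds $R_\tau(\mathcal A|S)$ with probability at least $1-\delta$. Otherwise, the event on which it fails would contradict (2).

**Step 1: two laws for the pool.** The *record* of a class is $(A,\nu,X_1,\dots,X_m)$, including the parts that are not observed. Let $P$ and $P'$ be its laws under $\tau$ and $\tau'$. Then $H^2(P,P')=H^2(\tau,\tau')$.

Let $Q$ be the law of the shuffled training records given $\mathcal E$. It is exchangeable, and $dQ/dP'^{\otimes C}\le e^L$. Let $Z$ list the records of the $n$ probes and the $n+k$ pool positions. Define the following laws for $Z$.

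- Under $\mathsf P_T$, the records in $T$ are i.i.d. from $P$. The other $2n$ are independent of them and have joint law $Q_{2n}$.
- Under $\mathsf Q_B$, the records in $B$ are i.i.d. from $P$. The other $2n+1$ are independent of them and have joint law $Q_{2n+1}$.

Given $\mathcal E$, the set $T^*$ is uniform. Given also $T^*=T$, the law of $Z$ is $\mathsf P_T$. Let $w_T(z)$ and $w_B(z)$ be the densities of $\mathsf P_T$ and $\mathsf Q_B$ with respect to a common dominating measure. Then
$$\mathbb E[R_\tau(\mathcal A|S)\mid\mathcal E]=\operatorname*{avg}_{B,i}\int w_T\,\rho_T(R_{B,i}).\tag{3}$$
For $T=B\cup\{i\}$, the triangle inequality and Lemma A.5 give
$$\int(\sqrt{w_T}-\sqrt{w_B})^2=H^2(Q_{2n}\otimes P,Q_{2n+1})\le2H^2(P,P')+\frac{2L}{C-2n}\le6\kappa.\tag{4}$$

**Step 2: cancelling the penalty.** Fix $z$. This fixes $\mathcal U_0$, $\rho$ and $p$, because they do not depend on $T^*$. Apply Lemma A.2 with $a=w_T\rho_T(u)$, $b=w_Bp_B(u)$ and $x=\Delta_{B,i}(u)$. Sum over $u$ and average over $(B,i)$. Since $w_Bp_B$ depends only on $B$, and $w_T\rho_T$ only on $T$,
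$$\operatorname{avg}\,w_T\rho_T(\Delta_{B,i})\le\operatorname{avg}\Big[\lambda H^2(w_T\rho_T,w_Bp_B)+w_B\Gamma_B+w_T\Lambda_T\Big].$$
Add Lemma A.1, with $u_0$ a net point within $\sqrt{\kappa/m}$ of $u^*$. The terms $H^2(w_T\rho_T,w_Bp_B)$ cancel. Integrating over $z$ and using (3) and (4), we obtain
$$\mathbb E[R_\tau(\mathcal A|S)\mid\mathcal E]\le\operatorname*{avg}_{B,i}\Big[\mathbb E_{\mathsf P_T}\hat R_{B,i}(u^*)+\mathbb E_{\mathsf Q_B}\Gamma_B\Big]+\sqrt{\frac\kappa m}+12\lambda\kappa+\mathrm{rem}_\lambda.\tag{5}$$

It remains to bound the two expectations. Let $\mathsf Q^0_B$ be the law obtained from $\mathsf Q_B$ by replacing $Q_{2n+1}$ with $P'^{\otimes(2n+1)}$. Then $d\mathsf Q_B/d\mathsf Q_B^0\le e^L$.

**Step 3: the case $m\ge2$.** Put $b=m-1$. The quantity $\hat R_{B,i}(u^*)$ involves only records in $T$, so its $\mathsf P_T$-mean is $R_\tau(u^*)$.

Under $\mathsf Q_B^0$, condition on all pairs $(A_j,\nu_j)$. The processes $\Delta_{B,i}$, $i\notin B$, are then independent and centered, with variances at most $1/(4b)$. For fixed signs $\varepsilon_i$, symmetrization over the $(n+1)b$ validation examples gives
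$$\mathbb E\sup_u\frac1{n+1}\sum_{i\notin B}\varepsilon_i\Delta_{B,i}(u)\le2\mathfrak R_{n+1,b}.$$
Changing one example changes $\Gamma_B$ by at most $4/((n+1)b)$. Lemmas A.3 and A.4 therefore yield
$$\mathbb E_{\mathsf Q_B}\Gamma_B\le\frac1{2b\lambda}+16\,\mathfrak R_{n+1,b}+\sqrt{\frac{8L}{(n+1)b}}.$$
We have $b\ge m/2$ and $(n+1)b\ge Cm/6$, and hence $\mathfrak R_{n+1,b}\le6\mathfrak R_{C,m}$. With (5), this proves (2).

**Step 4: the case $m=1$.** Here $n\ge C/5$ and $1/C\le2\kappa$. Let $f(A,x)=\mathbb E\,\ell(u^*,\mathbf a,A,x)$, with the supports $\mathbf a$ drawn from $\tau$. The $P$-mean of $f(A,X_1)$ is $R_\tau(u^*)$, and its $P'$-mean is larger by at most $\mathrm{TV}(P,P')\le\sqrt\kappa$. Applying Lemma A.4 to the average of $f$ over the probes gives
$$\mathbb E_{\mathsf P_T}\hat R_{B,i}(u^*)\le R_\tau(u^*)+\sqrt\kappa+\sqrt{L/(2n)}.$$

Under $\mathsf Q_B^0$, condition on the records in $B$. The estimate $\hat R_{B,i}=\hat R_B$ does not depend on $i$. It has the same mean $\bar R_B$ as each $R_{B,i}$. Since $\phi$ is nondecreasing and $4$-Lipschitz,
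$$\Gamma_B\le\sup_u\frac1{n+1}\sum_{i\notin B}\phi\big(R_{B,i}(u)-\bar R_B(u)\big)+4\Big(\sup_u\big[\bar R_B(u)-\hat R_B(u)\big]\Big)_+.$$

The difference $R_{B,i}-\bar R_B$ is the conditional mean of the loss on an example of class $i$ minus the loss on an example of an independent class from $\tau'$. By Jensen's inequality, the Rademacher average of these differences is at most $2\mathfrak R_{n+1,1}$. Lemma A.3 thus bounds the mean of the first term by $1/(2\lambda)+16\mathfrak R_{n+1,1}$. Symmetrization and the variance bound in (F1) bound the mean of the second by $8\mathfrak R_{n,1}+2/\sqrt n$.

A pool record outside $B$ changes $\Gamma_B$ by at most $4/(n+1)$, and a probe changes it by at most $4/n$. Lemma A.4 with $v=32/n$ gives
$$\mathbb E_{\mathsf Q_B}\Gamma_B\le c\big(1/\lambda+\mathfrak R_{C,1}+\sqrt\kappa\big).$$
With (5), this proves (2).

**Step 5: the choice of $\lambda$.** Let $t_0=1/\sqrt{m\kappa}$ and $\lambda=8\mathfrak R_{1,m}+2t_0$. If $m=1$, then $\lambda\ge2$ and $\mathrm{rem}_\lambda=0$.

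If $m\ge2$, condition on the classes. Then $\sup_u\Delta_{B,i}(u)$ has mean at most $2\mathfrak R_{1,b}\le4\mathfrak R_{1,m}$. By (F1),
$$\mathrm{rem}_\lambda\le\int_{t_0}^\infty e^{-2bt^2}dt\le\frac1{4bt_0}\le\frac12\sqrt{\frac\kappa m}.$$
In both cases, $\lambda\kappa+1/(m\lambda)\le8\kappa\mathfrak R_{1,m}+3\sqrt{\kappa/m}$. Substituting into (2) proves the theorem. ∎

### B.3 Proof of Theorem 5.3

**Upper bound.** Put $\kappa=L/C$ and $b=m-1$. The excess risk is always at most $1$. For $m\ge2$, ERM on the $kb$ test validation examples ignores $S$. Its excess risk is at most $c\sqrt{d/(kb)}$, by symmetrization and (F2). It therefore suffices to achieve
$$c\sqrt{\frac{d+L}{Cm}}+c\kappa\min\Big\{1,\sqrt{\frac d{(1+k\kappa)b}}\Big\}.\tag{6}$$
Theorem 5.2 gives (6) if $m=1$, if $k\kappa\le1$, or if $d\ge k\kappa m$.

In the remaining case we improve the bound on $\mathrm{rem}_\lambda$. For $V\subseteq T$, let $F_V=\sup_u\sum_{i\in V}\Delta_{T\setminus i,i}(u)$. Then
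$$k\Lambda_T=\max_{V\subseteq T}\big(F_V-\lambda|V|/2\big).$$
Conditionally on the classes, symmetrization and (F2) give, for a universal $c_1$,
$$\mathbb EF_V\le c_1\sqrt{d|V|/b}\le\frac{\lambda|V|}4+\frac{c_1^2d}{b\lambda}.$$
By (F1), with $v=|V|/b$ and $s=b\lambda$,
$$\mathbb Ee^{s(F_V-\lambda|V|/2)}\le e^{c_1^2d-b\lambda^2|V|/8}\le e^{c_1^2d}.$$
Summing over the $2^k$ sets $V$ and using Jensen's inequality,
$$\mathrm{rem}_\lambda\le\frac{\log2+c_1^2d/k}{b\lambda}.$$
Take $\lambda=\sqrt{(1+d/k)/(m\kappa)}$ in (2). The terms involving $\lambda$ total at most $c\sqrt{\kappa/m}+c\kappa\sqrt{d/(k\kappa m)}$. Since $k\kappa>1$ and $d<k\kappa m$, this proves (6).

**Lower bound.** Let $q,\gamma\in[0,1/2]$ and $\theta\in\{\pm1\}^d$. A class has support $A=(g,\sigma)$, with $g$ uniform on $[k]$ and $\sigma\sim\mathrm{Bernoulli}(q)$ independent. Its examples are $(g,t,\xi)$, where $t$ is uniform on $[d]$ and $\xi\in\{\pm1\}$ has conditional mean $\sigma\gamma\theta_t$. Let $\mathcal U=\{\pm1\}^d$.

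For $k\ge2$, the learner $u$ chooses among the classes that share the query's $g$. It prefers $\sigma=1$ if $\xi=u_t$, and $\sigma=0$ otherwise. The choice $u=\theta$ is Bayes optimal, also when validation examples are available.

Let $\mathcal G$ be the event that exactly two test classes share the query's $g$, one with each value of $\sigma$. Then
$$\Pr(\mathcal G)=2q(1-q)(1-1/k)^{k-1}\ge q/e.$$
On $\mathcal G$, set $\hat\theta_t=1$ if the meta learner assigns $(g,t,+1)$ to the one of these two classes with $\sigma=1$. Set $\hat\theta_t=-1$ otherwise.

Given $\mathcal G$, $g$, $t$ and all training and test-task data, the query has $\xi=+1$ and comes from these two classes with probabilities $(1+\gamma\theta_t)/4$ and $1/4$, respectively. A wrong value of $\hat\theta_t$ thus costs at least $\gamma/4$. Hence
$$\mathrm{exc}(S)\ge\frac{q\gamma}{4e}\,h_\theta(S),\qquad h_\theta(S)=\frac1d\sum_{t=1}^d\Pr\nolimits_\theta(\hat\theta_t\ne\theta_t\mid\mathcal G,S).\tag{7}$$

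For $k=1$, let the task be to predict $\xi$ from $t$, with $u$ predicting $u_t$. Then (7) holds with $\mathcal G=\{\sigma=1\}$ and $\hat\theta_t$ the prediction at $t$.

Flipping $\theta_t$ changes the law of one example from a class with $\sigma=1$ by KL divergence at most $3\gamma^2/d$. It does not affect the supports or the other classes. Given $\mathcal G$, the expected number of test classes with $\sigma=1$ is at most $1+kq$. We shall always impose
$$(1+kq)(m-1)\gamma^2\le d/48,\tag{8}$$
so the test data contribute KL divergence at most $1/16$.

Let $\mathsf D_\theta$ be the law of $S$, and let $\mathcal F_\theta=\{h_\theta(S)\ge1/4\}$. We show that $\mathsf D_\theta(\mathcal F_\theta)>\delta$ for some $\theta$ in each of two cases.

*Case 1: $Cqm\gamma^2\le d/48$.* The training and test data together have KL divergence at most $1/8$ between neighboring values of $\theta$. By Pinsker's inequality, their total variation is at most $1/4$. Pairing each $\theta$ with its neighbor in coordinate $t$ shows that $\mathbb Eh_\theta(S)$ averages to at least $3/8$ over $\theta$. Since $h_\theta\le1$, some $\theta$ has $\mathsf D_\theta(\mathcal F_\theta)\ge1/6>\delta$.

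*Case 2: some law $\mathsf D_0$ satisfies $D_{\rm KL}(\mathsf D_0\|\mathsf D_\theta)\le L/48$ for all $\theta$.* The same argument with $S\sim\mathsf D_0$ gives a $\theta$ with $\mathsf D_0(\mathcal F_\theta)\ge1/6$. By data processing,
$$\tfrac16\log\frac1{\mathsf D_\theta(\mathcal F_\theta)}\le\frac L{48}+\log2.$$
Since $L\ge5$, this implies $\mathsf D_\theta(\mathcal F_\theta)>e^{-L}$.

There are two choices of $\mathsf D_0$. Setting $\gamma=0$ gives divergence at most $Cqm\gamma^2$. Setting $q=0$ gives divergence $-C\log(1-q)\le2Cq$.

First take
$$q=\frac12,\qquad\gamma^2=\frac1{96}\min\Big\{1,\frac{\max(d,L)}{Cm},\frac d{k(m-1)}\Big\}.$$
Condition (8) holds. Case 1 applies if $d\ge L$, and Case 2 applies otherwise. By (7), this gives the first term of $r$. Next take
$$q=\frac L{96C},\qquad\gamma^2=\frac1{48}\min\Big\{1,\frac d{(1+kL/C)(m-1)}\Big\}.$$
Condition (8) and Case 2 both hold, which gives the second term. The larger of the two terms is at least $r/2$. ∎

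### B.4 Proof of Theorem 6.1

First suppose that the supply of training classes is unlimited. Let $Y_j$ consist of the classes, the counters, the chosen slot and the query after step $j$. Let $Y_0$ consist of the test classes, their initial counters, and the actual test query with its slot. Write $e_0$ for this test episode.

The sequence $(Y_j)$ is a time-homogeneous Markov chain. In $Y_0$, the classes are i.i.d. from $\tau$, the counters and the slot are independent and uniform, and the query is a fresh example from that slot. A step subtracts one modulo $m$ from a counter and may replace its class by an independent one, so it preserves this law. The chain is therefore stationary.

It follows that $(e_t,\dots,e_0)$ has the law of $(e_K,\dots,e_{K-t})$. For each $t$, the expected test loss equals the expected loss in round $t+1$ of a run on $e_K,\dots,e_0$. Averaging over $t$ bounds it by $R_\tau(u)+\mathrm{Reg}/(K+1)$ for every $u$.

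Finally, condition on the chosen slots. A slot visited $s$ times uses $\lfloor s/m\rfloor$ training classes plus a Bernoulli number, with total mean $s/m$. These variables are independent across slots, and their sum has mean at most $K/m\le C/2$. By Chernoff's bound, the sum exceeds $C$ with probability at most $e^{-C/6}$. Since the loss lies in $[0,1]$, the theorem follows. ∎
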